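# The Smallest Stable Convex Set of Multipliers for Second-Order Conditions in Locally Lipschitz Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strict local Pareto minima of order two for problems on a Banach space with finitely many locally Lipschitz objectives and inequality constraints. We prove primal and dual second-order necessary conditions with a new set of multipliers. They need no constraint qualification, and the dual inequality is strict under a second-order error bound. At points satisfying the first-order necessary condition, we also prove a converse. The convex hull of our set is the smallest closed convex set for which the dual condition, tested along all sequences, survives every perturbation of the data with zero strict Fréchet derivative. In finite dimensions, we compute the set for Clarke regular data and for sums of piecewise affine and smooth maps. An example shows that it gives a strictly stronger test than Clarke or directional limiting multipliers.

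**Keywords** Nonsmooth multiobjective optimization · Strict local Pareto minimum of order two · Second-order optimality conditions · Minimal multiplier set

**Mathematics Subject Classification** 90C29 · 49J52 · 90C46 · 90C48

## 1 Introduction

A dual second-order necessary condition asserts that some multiplier in a given set makes the curvature of the Lagrangian nonnegative. The smaller the set, the stronger the condition. For locally Lipschitz data, each subdifferential supplies its own set, and it is natural to ask how small the set can be made.

Our starting point is the work of Constantin [1] on strict local Pareto minima of order two. Her primal condition [1, Theorem 3.1] combines Clarke's derivative with the second-order derivative of Páles and Zeidan, under a Zangwill constraint qualification (ZSCQ). Her dual condition [1, Theorem 4.1] also requires strict differentiability and a finite-dimensional space. Related conditions based on Clarke's derivative appear in [2–4].

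Conditions with approximate multipliers, built from convex approximations, go back to Levitin, Milyutin and Osmolovskii [5] and Ioffe [6]. For differentiable vector problems, multipliers depending on a cluster value of the second-order quotients are used in [7,8]. Liu, Xu and Zhang [9] give no-gap conditions for Lipschitz data under second-order directional differentiability and regularity assumptions.

Arutyunov and Pereira [10] obtained second-order conditions with limiting normals, and directional limiting normals are used in [11–13]. These papers concern smooth maps and closed constraint sets. A finite-dimensional Lipschitz problem can be put in that form through its epigraph, so we take limiting multipliers, rather than Clarke's, as the benchmark.

We define a set $\Lambda$ of multipliers and prove the following.

- The second-order necessary conditions hold with $\Lambda$ for locally Lipschitz data in any Banach space (Theorems 3.1 and 4.1). The strict dual inequality holds under an error bound. The necessary conditions of [1] are recovered in Remark 3.1.
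- Under the first-order necessary condition, $\Lambda$ is optimal up to its convex hull, among the sets that remain valid when maps with zero strict Fréchet derivative are added to the data (Theorem 4.2). This is the main result.
- In finite dimensions, $\Lambda$ is the usual set for Clarke regular data, and it has a finite description for piecewise affine plus smooth data (Proposition 4.1). Its convex hull can be strictly smaller than that of the directional limiting multipliers (Example 4.1).

Several ideas are borrowed. We work in the image space, as in Giannessi [14], and use Rockafellar's link between proximal normals and shifted penalties [15]. Lemma 3.2 is the proximal aiming argument of invariance theory [16]. Gfrerer used perturbations with zero derivative to show that a criterion for metric subregularity is sharp [17], and iterated tangent cones to refine first-order stationarity [18].

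Section 2 introduces the multipliers. Sections 3, 4 and 5 treat primal necessary, dual necessary and sufficient conditions, respectively.

## 2 Preliminaries

### 2.1 Notations and Definitions

Let $U$ be an open subset of a real Banach space $X$. We consider the problem
$$\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\ \text{ subject to } x\in D=\{x\in U: g_i(x)\le 0,\ i=1,\dots,m\}.\tag{P}$$
Fix $\bar x\in D$. After a translation, **we take $\bar x=0$.** Put $K=\{1,\dots,p\}$ and $I(\bar x)=\{i:g_i(\bar x)=0\}$. Throughout, the objectives and the active constraints are Lipschitz near $\bar x$, and the other constraints are continuous at $\bar x$. With $N=p+|I(\bar x)|$, define
$$F=\big((f_k-f_k(\bar x))_{k\in K},\ (g_i)_{i\in I(\bar x)}\big):U\to\mathbb R^N .$$

In $\mathbb R^N$, $|\cdot|$ is the Euclidean norm, $e=(1,\dots,1)$, and $\max b$ is the largest component of $b$. Inequalities and positive parts $b^+$ are taken componentwise. The function $b\mapsto|b^+|$ is nondecreasing and 1-Lipschitz.

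Elements of the simplex $\Delta=\{\theta\ge0:\langle\theta,e\rangle=1\}$ are written $\theta=(\lambda,\mu)$, according to the two blocks of $F$. The Lagrangian is $L_\theta=\langle\theta,F\rangle$. The distance to a set $A$ is $d_A$.

**Definition 2.1** The point $\bar x$ is

(a) a *weak local Pareto minimum* if no $x\in D$ near $\bar x$ satisfies $f(x)<f(\bar x)$;

(b) a *strict local Pareto minimum of order two* if, for some $\alpha>0$,
$$\max_{k\in K}\,(f_k(x)-f_k(\bar x))\ge\alpha\|x\|^2\quad\text{for all }x\in D\text{ near }\bar x;\tag{2.1}$$

(c) an *essential minimum of order two* for $F$ if, for some $\beta>0$, we have $\max F(x)\ge\beta\|x\|^2$ for all $x$ near $\bar x$.

Up to the value of $\alpha$, (b) is the definition of Jiménez [19] used in [1]. The scalar form of (c) is due to Penot; see [12,13]. Clearly (c) implies (b), and (b) implies (a). Moreover, (a) implies $\max F\ge0$ near $\bar x$.

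The derivatives of Clarke [20] and of Páles and Zeidan [4] are
$$\varphi^\circ(x;v)=\limsup_{u\to x,\,t\downarrow0}\frac{\varphi(u+tv)-\varphi(u)}{t},\qquad 
\varphi^{\circ\circ}(x;v)=\limsup_{t\downarrow0}\,2\,\frac{\varphi(x+tv)-\varphi(x)-t\varphi^\circ(x;v)}{t^2}.$$
Clarke's subdifferential is $\partial_C$. A direction $v$ is *critical* if $F_j^\circ(\bar x;v)\le0$ for all $j$.

A map $h$ is *flat* if $h(0)=0$ and its Lipschitz constant on $\{\|x\|\le r\}$ tends to zero with $r$. Equivalently, it vanishes at $0$ together with its strict Fréchet derivative.

**Definition 2.2** Let $S\subseteq X$ be a cone containing a nonzero vector. An *$S$-sequence* is a sequence $u_n\to0$ with $u_n\ne0$ and $d_S(u_n)=o(\|u_n\|)$. We put
$$Y(S)=\Big\{y\in\mathbb R^N:\ \text{some $S$-sequence satisfies }\limsup_{n}\frac{F_j(u_n)}{\|u_n\|^2}\le y_j\text{ for all }j\Big\}.$$

The main cases are $S=X$ and $S=\mathbb R_+v$. In the second case, we write $v$ in place of $S$. The set $Y(S)$ is closed, by a diagonal argument, and $Y(S)+\mathbb R^N_+=Y(S)$.

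Some statements use the following second-order error bound along $S$.

**(EB)** Every $S$-sequence with $g_i(u_n)^+=o(\|u_n\|^2)$ for all $i\in I(\bar x)$ satisfies $d_D(u_n)=o(\|u_n\|^2)$.

Metric subregularity of the constraints implies (EB). It also holds automatically if $D$ is described near $\bar x$ by the single constraint $d_D(x)\le0$.

We use Ekeland's principle [21] in this form. Let $\varphi$ be continuous on a closed ball $B$, and let $\varphi(u)\le\inf_B\varphi+\gamma r$ with $u\in B$ and $\gamma,r>0$. Then some $z\in B$ with $\|z-u\|\le r$ minimizes $\varphi+\gamma\|\cdot-z\|$ on $B$.

### 2.2 About the Multipliers

**Definition 2.3** A vector $\nu\in\mathbb R^N_+\setminus\{0\}$ is a *residual along $S$* if there are an $S$-sequence $z_n$, with $t_n=\|z_n\|$, vectors $a_n=o(t_n)$ in $\mathbb R^N$, and numbers $\varepsilon_n\to0^+$ such that
$$t_n^{-2}\,(F(z_n)-a_n)^+\to\nu\tag{2.2}$$
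and, for large $n$ and all $x$ in $B_n=\{x:\|x-z_n\|\le t_n/2\}$,
$$\big|\big(F(x)+\varepsilon_n\|x-z_n\|\,e-a_n\big)^+\big|\ge(|\nu|-\varepsilon_n)\,t_n^2 .\tag{2.3}$$
The compact set $\Lambda(S)\subseteq\Delta$ is the closure of the set of normalized residuals $\nu/\langle\nu,e\rangle$.

Thus $z_n$ almost minimizes the excess of $F$ over the target levels $a_n$, and $\nu$ is the rescaled excess. When the map varies, we write $Y_F(S)$ and $\Lambda_F(S)$.

**Proposition 2.1**

(a) *If $h$ is flat, or Lipschitz with $h(x)=o(\|x\|^2)$, then $\Lambda_{F+h}(S)=\Lambda_F(S)$.*

(b) *If $\theta\in\Lambda(S)$, there are an $S$-sequence $x_n$ and $\gamma_n\to0^+$ such that $x_n$ is a local minimizer of $L_\theta+\gamma_n\|\cdot-x_n\|$ and $|F(x_n)^+|+|L_\theta(x_n)|=o(\|x_n\|)$. In particular,*
$$0\in\partial_CL_\theta(\bar x)\subseteq\sum_j\theta_j\,\partial_CF_j(\bar x).\tag{2.4}$$

(c) *Suppose that some $S$-sequence satisfies $F(u_n)^+=o(\|u_n\|)$. Then every $\theta\in\Delta$ with $\liminf_{x\to0}L_\theta(x)/\|x\|\ge0$ belongs to $\Lambda(S)$.*

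*Proof* (a) Take the data of a residual of $F$. In both cases, $h(z_n)=o(t_n)$ and there are $\eta_n\to0$ with
$$|h(x)-h(z_n)|\le\eta_n(\|x-z_n\|+t_n^2),\qquad x\in B_n.$$
Then (2.2) and (2.3) hold for $F+h$, with $a_n+h(z_n)$ and $\varepsilon_n+\sqrt N\eta_n$ in place of $a_n$ and $\varepsilon_n$. For the reverse inclusion, use $-h$.

(b) First let $\theta$ be the normalization of a residual $\nu$, and put $P_n(x)=|(F(x)-a_n)^+|$. By (2.2) and (2.3), there are $\delta_n\to0^+$ such that $z_n$ minimizes $P_n+\sqrt N\varepsilon_n\|\cdot-z_n\|$ on $B_n$ up to $\delta_n^2t_n^2$. Ekeland's principle and the triangle inequality give a point $x_n$, with $\|x_n-z_n\|\le\delta_nt_n^2$, which locally minimizes
$$P_n+(\sqrt N\varepsilon_n+\delta_n)\|\cdot-x_n\|.$$

Since $F$ is Lipschitz, (2.2) also holds at $x_n$. The function $b\mapsto|b^+|$ has gradient $b^+/|b^+|$ wherever $b^+\neq0$. Hence
$$P_n(x)-P_n(x_n)=\langle\nu_n,F(x)-F(x_n)\rangle+o(\|x-x_n\|)\quad\text{as }x\to x_n,$$
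where $\nu_n\to\nu/|\nu|$. The Lipschitz constant of $\langle\nu_n-\nu/|\nu|,F\rangle$ tends to zero, so the asserted local minimality follows.

Also, $F(x_n)\le a_n+O(t_n^2)e$, and $F_j(x_n)=a_{n,j}+O(t_n^2)$ when $\nu_j>0$. This gives $|F(x_n)^+|+|L_\theta(x_n)|=o(t_n)$.

These properties pass to the closure by a diagonal argument, because $L_\theta-L_{\theta'}$ vanishes at $0$ and has Lipschitz constant $O(|\theta-\theta'|)$. Finally, $L_\theta^\circ(x_n;w)\ge-\gamma_n\|w\|$ for all $w$. Upper semicontinuity of Clarke's derivative and his sum rule give (2.4).

(c) Put $\tau_n=\|u_n\|$. There are $\delta_n\to0^+$ such that $u_n$ minimizes $L_\theta$ on $\{\|x\|\le3\tau_n\}$ up to $\delta_n^2\tau_n$. Ekeland's principle gives $z_n$, with $\|z_n-u_n\|\le\delta_n\tau_n$, minimizing $L_\theta+\delta_n\|\cdot-z_n\|$ on this ball.

Let $t_n=\|z_n\|$. Then $F(z_n)^+=o(t_n)$ and $L_\theta(z_n)\ge-o(t_n)$, so $F_j(z_n)=o(t_n)$ when $\theta_j>0$. Set $a_{n,j}=F_j(z_n)-t_n^2\theta_j$ for these $j$, and $a_{n,j}=F_j(z_n)^+$ for the others. Then $a_n=o(t_n)$, and (2.2) holds with $\nu=\theta$.

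For $x\in B_n$, the vector $b=F(x)+\delta_n\|x-z_n\|e-a_n$ satisfies
$$|\theta|\,|b^+|\ge\langle\theta,b\rangle=L_\theta(x)-L_\theta(z_n)+\delta_n\|x-z_n\|+t_n^2|\theta|^2\ge t_n^2|\theta|^2 .$$
This proves (2.3). □

**Remark 2.1** On an Asplund space, if a sum of two Lipschitz functions has a local minimum at $x$, then they have Fréchet subgradients, at points arbitrarily near $x$, with arbitrarily small sum [22, Theorem 2.33]. In such a space, (b) therefore yields Fréchet subgradients of $L_\theta$ tending to zero along an $S$-sequence. Thus the elements of $\Lambda(v)$ are directional limiting multipliers.

**Remark 2.2** Suppose that $\dim X<\infty$, that each $F_j$ is Clarke regular at $\bar x$, and that $v\ne0$ is critical. Then
$$\Lambda(v)=\Big\{\theta\in\Delta:0\in\sum_j\theta_j\,\partial_CF_j(\bar x)\Big\}.$$
One inclusion is (2.4). For $\theta$ on the right, all directional derivatives of $L_\theta$ at $\bar x$ exist and are nonnegative, so (c) applies with $u_n=v/n$. In particular, strictly differentiable data have the classical Fritz John multipliers.

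## 3 Primal Necessary Conditions

The primal conditions involve the cone
$$C(S)=\{d\in\mathbb R^N:\langle\theta,d\rangle\ge0\ \text{ for all }\theta\in\Lambda(S)\}.$$
We begin with two lemmas.

**Lemma 3.1** *Suppose that $\max F\ge0$ near $\bar x$. If $a\notin Y(S)$ and $a+\nu$ is a point of $Y(S)$ nearest to $a$, then $\nu$ is a residual along $S$.*

*Proof* We have $\nu\ne0$. Since $a+\nu^+\in Y(S)$, minimality gives $\nu\ge0$. Let $z_n$ be an $S$-sequence corresponding to $a+\nu$, and put $t_n=\|z_n\|$ and $a_n=t_n^2a$.

Suppose that $\|x_n-z_n\|=o(t_n)$, and let $b$ be a cluster point of $(t_n^{-2}F(x_n)-a)^+$. Then $x_n$ is an $S$-sequence with $\|x_n\|/t_n\to1$. Hence $a+b\in Y(S)$, and
$$|b|\ge|\nu|.\tag{3.1}$$
For $x_n=z_n$, these positive parts are bounded, and each cluster point satisfies $0\le b\le\nu$. By (3.1), $b=\nu$. This proves (2.2).

Put
$$m_n=\inf\big\{|(t_n^{-2}F(x)-a)^+|:\ \|x-z_n\|\le t_n^{3/2}\big\}.$$
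Applying (3.1) to approximate minimizers gives $\liminf m_n\ge|\nu|$. Thus
$$\varepsilon_n=t_n^{1/4}+(|\nu|-m_n)^+\to0,$$
and (2.3) holds when $\|x-z_n\|\le t_n^{3/2}$.

For any other $x\in B_n$, choose $j$ with $F_j(x)\ge0$. For large $n$,
$$F_j(x)+\varepsilon_n\|x-z_n\|-a_{n,j}\ge t_n^{7/4}-|a|t_n^2\ge|\nu|t_n^2 .$$
So (2.3) holds on all of $B_n$. □

**Lemma 3.2** *Let $Y\subseteq\mathbb R^N$ be closed, $y\in Y$ and $q\notin Y$. There are $a\notin Y$ and a point $a+\nu$ of $Y$ nearest to $a$ such that $\langle\nu,y-q\rangle>0$.*

*Proof* Suppose not, and fix an integer $n\ge1$. For $0\le i\le n$, put $a^i=y+\frac in(q-y)$, and let $a^i+\nu^i$ be a nearest point of $Y$. Then $\nu^0=0$ and $\langle\nu^i,y-q\rangle\le0$ for all $i$. Therefore
$$|\nu^{i+1}|^2\le|a^i+\nu^i-a^{i+1}|^2=\Big|\nu^i+\frac{y-q}n\Big|^2\le|\nu^i|^2+\frac{|y-q|^2}{n^2}.$$
Summing gives $d_Y(q)^2\le|y-q|^2/n$ for every $n$, a contradiction. □

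**Theorem 3.1** *If $\max F\ge0$ near $\bar x$, in particular if $\bar x$ is a weak local Pareto minimum, then*
$$Y(S)+C(S)=Y(S).\tag{3.2}$$
*If $\bar x$ satisfies (2.1), then for every $y\in Y(S)$ there is no $d\in C(S)$ solving*
$$\begin{cases}y_k+d_k<\alpha,&k\in K,\\ y_i+d_i<0,&i\in I(\bar x).\end{cases}\tag{3.3}$$
*If (EB) also holds, this remains true with "$\le0$" in the second line.*

*Proof* The two lemmas show that
$$y\in Y(S),\ q\notin Y(S)\ \Longrightarrow\ \langle\theta,y\rangle>\langle\theta,q\rangle\ \text{ for some }\theta\in\Lambda(S).\tag{3.4}$$
The conclusion is impossible for $q=y+d$ with $d\in C(S)$. This proves (3.2).

Suppose that $d$ solves (3.3), and let $u_n$ be an $S$-sequence corresponding to $y+d\in Y(S)$. By the second line, $u_n\in D$ for large $n$. The first line then contradicts (2.1).

If the second line is nonstrict, (EB) gives $x_n\in D$ with $\|x_n-u_n\|=o(\|u_n\|^2)$. Since $f$ is Lipschitz, these points contradict (2.1) in the same way. □

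**Remark 3.1** Theorem 3.1 of [1] states that, for a critical $v\ne0$ satisfying (ZSCQ), no $w\in X$ satisfies
$$F_j^\circ(\bar x;w)+F_j^{\circ\circ}(\bar x;v)\le0\quad\text{for all $j$ with }F_j^\circ(\bar x;v)=0.\tag{3.5}$$
Here (ZSCQ) requires each solution $w$ of the constraint rows to be a limit of vectors $w'$ for which those constraints hold at $tv+\frac12t^2w'$ for small $t>0$.

This result follows from ours. Suppose that $w$ solves (3.5). The parabolas given by the vectors $w'$ are feasible for small $t$, since the remaining constraints are negative along them. Hence $d_D(tv+\frac12t^2w)=o(t^2)$.

Along $tv+\frac12t^2w$, the upper limit of $2F_k/t^2$ is at most the left side of (3.5) if $F_k^\circ(\bar x;v)=0$, and is $-\infty$ otherwise. So $0\in Y(v)$ for the equivalent problem with the constraint $d_D\le0$. That problem satisfies (EB), and Theorem 3.1 with $y=d=0$ gives a contradiction. Theorem 4.1 of [1] then follows by linear programming duality, as in that paper.

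The additional content of Theorem 3.1 is (3.2). By (2.4), $C(S)$ contains all the vectors $(F_j^\circ(\bar x;w))_j$ used in (3.5). Formula (3.2) is an image-space counterpart of the invariance of second-order tangent sets in [11, Proposition 1].

## 4 Dual Necessary Conditions

We now prove the multiplier rule and its converse.

**Theorem 4.1** *Let $\bar x$ be a strict local Pareto minimum of order two, with constant $\alpha$ in (2.1).*

(a) *For every $y\in Y(S)$, there is $\theta=(\lambda,\mu)\in\Lambda(S)$ with $\langle\theta,y\rangle\ge\alpha\sum_k\lambda_k$.*

(b) *Suppose that $0\notin Y(S)$, as is the case if (EB) holds or the minimum is essential. Then there is $\beta>0$ such that every $y\in Y(S)$ admits $\theta\in\Lambda(S)$ with $\langle\theta,y\rangle\ge\beta$.*

*Proof* (a) Let $q^n$ have components $\alpha-1/n$ for $k\in K$ and $-1/n$ for $i\in I(\bar x)$. By Theorem 3.1, $q^n\notin Y(S)$. Apply (3.4) and pass to a convergent subsequence of the multipliers.

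(b) Under (EB), Theorem 3.1 gives $0\notin Y(S)$. For an essential minimum, this is immediate. Since $Y(S)$ is closed, $\beta e\notin Y(S)$ for some $\beta>0$. Apply (3.4) with $q=\beta e$. □

Testing along a ray gives conditions of the form used in [1].

**Corollary 4.1** *Assume (2.1). Let $v\neq0$ be critical, with $F_j^{\circ\circ}(\bar x;v)<\infty$ whenever $F_j^\circ(\bar x;v)=0$. Put*
$$J=\{j:F_j^\circ(\bar x;v)=0,\ F_j^{\circ\circ}(\bar x;v)>-\infty\}.$$
*Then some $\theta=(\lambda,\mu)\in\Lambda(v)$ supported in $J$ satisfies (2.4) and*
$$\sum_{j\in J}\theta_jF_j^{\circ\circ}(\bar x;v)\ge2\alpha\|v\|^2\sum_{k\in K}\lambda_k .$$
*If (EB) holds along $v$, some $\theta\in\Lambda(v)$ supported in $J$ satisfies*
$$\sum_{j\in J}\theta_jF_j^{\circ\circ}(\bar x;v)>0.\tag{4.1}$$
*If, in addition, the constraint rows of (3.5) have a solution, then this multiplier has $\lambda\neq0$.*

*Proof* Put $y^n_j=F_j^{\circ\circ}(\bar x;v)/(2\|v\|^2)$ for $j\in J$, and $y^n_j=-n$ otherwise. Points of the ray show that $y^n\in Y(v)$.

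Let $\theta^n$ be given by the relevant part of Theorem 4.1. Since $\langle\theta^n,y^n\rangle\ge0$, we have $\theta^n_j=O(1/n)$ for $j\notin J$. Also, $\sum_{j\in J}\theta^n_jy^n_j\ge\langle\theta^n,y^n\rangle$. Hence any cluster point of $\theta^n$ has the required properties.

Finally, let $w$ solve the constraint rows. If $\lambda=0$, then (2.4) and (4.1) give
$$0\le\sum_{i\in J}\mu_ig_i^\circ(\bar x;w)\le-\sum_{i\in J}\mu_ig_i^{\circ\circ}(\bar x;v)<0,$$
where the sums run over the constraint indices in $J$. This is impossible. □

The next theorem shows that every vector which passes the strict test occurs, up to a positive factor, at a strict minimum of a problem whose data differ from $F$ by a flat map.

Call a closed set $M\subseteq\Delta$ *stable along $S$* if the following holds. Whenever $h$ is flat, $\bar x$ is an essential minimum of order two for $F+h$, and $y\in Y_{F+h}(S)$, some $\theta\in M$ satisfies $\langle\theta,y\rangle\ge0$.

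**Theorem 4.2** *Assume the first-order condition*
$$\liminf_{x\to0}\frac{\max F(x)}{\|x\|}\ge0,\tag{4.2}$$
*which holds at every weak local Pareto minimum. For $y\in\mathbb R^N$, the following are equivalent:*

(i) *$\langle\theta,y\rangle>0$ for some $\theta\in\Lambda(S)$;*

(ii) *there are a flat map $h$ and $s>0$ such that $\bar x$ is an essential minimum of order two for $F+h$ and $sy\in Y_{F+h}(S)$.*

*Consequently, a closed set $M\subseteq\Delta$ is stable along $S$ if and only if $\Lambda(S)\subseteq\operatorname{conv}M$. In particular, $\operatorname{conv}\Lambda(S)$ is the smallest stable convex set.*

*Proof* Theorem 4.1(b), applied to $F+h$, and Proposition 2.1(a) show that (ii) implies (i).

Assume (i). There is a residual $\nu$ with $\langle\nu,y\rangle>0$. Let $z_n,t_n,a_n,\varepsilon_n$ be its data. Choose $s>0$ with $|\nu-sy|<|\nu|$, and put
$$\beta=\frac{|\nu|-|\nu-sy|}{2\sqrt N},\qquad c_n=a_n+t_n^2(\nu-sy)=o(t_n).$$

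*Step 1: an estimate on $B_n$.* For $x\in B_n$, let $\sigma=\max(F(x)-c_n)+\varepsilon_n\|x-z_n\|$. Then
$$F(x)+\varepsilon_n\|x-z_n\|e-a_n\le t_n^2(\nu-sy)+\sigma e.$$
By (2.3),
$$(|\nu|-\varepsilon_n)t_n^2\le|\nu-sy|\,t_n^2+\sqrt N\sigma^+.$$
Hence, for large $n$,
$$\max(F(x)-c_n)+\varepsilon_n\|x-z_n\|\ge\beta t_n^2,\qquad x\in B_n.\tag{4.3}$$
Pass to a subsequence on which (4.3) holds and $t_{n+1}<t_n/4$. The balls $B_n$ are then disjoint.

*Step 2: a perturbation away from the balls.* For small $r>0$, put
$$\delta(r)=\sup_{0<\|x\|\le r}\frac{(-\max F(x))^+}{\|x\|},\qquad \omega(r)=r^2+\int_0^{2r}\delta(\tau)\,d\tau,$$
and let $\omega(0)=0$. The function $\delta$ is nondecreasing, and it tends to zero at $0$ by (4.2). Thus $h_0(x)=\omega(\|x\|)e$ is flat. Since $\omega(r)\ge r^2+r\delta(r)$,
$$\max(F+h_0)(x)\ge\|x\|^2\quad\text{near }0.\tag{4.4}$$

*Step 3: gluing.* After discarding finitely many terms, define
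$$\gamma_n=\varepsilon_n+\frac{4(|c_n|+\omega(2t_n))}{t_n}\to0,\qquad h_n(x)=\gamma_n\|x-z_n\|e-c_n,$$
$$\chi_n(x)=\min\Big\{1,\Big(2-\frac{4\|x-z_n\|}{t_n}\Big)^+\Big\},\qquad h=h_0+\sum_{n\ge1}\chi_n\,(h_n-h_0).$$

On $B_n$, the map $h_n-h_0$ has size $o(t_n)$ and Lipschitz constant $o(1)$. The function $\chi_n$ is $(4/t_n)$-Lipschitz and vanishes outside the interior of $B_n$. So the $n$th summand is Lipschitz, with a constant $\kappa_n\to0$.

For two points of norm at most $r$, at most two summands contribute to the difference of the values, and their indices satisfy $t_n\le2r$. The sum therefore has Lipschitz constant at most $2\sup\{\kappa_n:t_n\le2r\}$ on this ball. Hence $h$ is flat.

*Step 4: verification.* If $\|x-z_n\|\le t_n/4$, then $h(x)=h_n(x)$, and (4.3) gives
$$\max(F+h)(x)\ge\beta t_n^2\ge\tfrac\beta4\|x\|^2 .$$
If $t_n/4\le\|x-z_n\|\le t_n/2$, then $h_n(x)\ge\omega(2t_n)e\ge h_0(x)$, so $h(x)\ge h_0(x)$. Outside the balls, $h=h_0$. In these two cases, (4.4) applies. Thus $\bar x$ is an essential minimum of order two for $F+h$.

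By (2.2),
$$(F+h)(z_n)=F(z_n)-a_n-t_n^2\nu+t_n^2sy\le t_n^2sy+o(t_n^2)e .$$
Hence $sy\in Y_{F+h}(S)$, and (ii) holds.

It remains to prove the last assertions. If $\Lambda(S)\subseteq\operatorname{conv}M$, then $M$ is stable because (ii) implies (i).

Conversely, suppose that $\theta^0\in\Lambda(S)\setminus\operatorname{conv}M$. Strictly separate $\theta^0$ from the compact set $\operatorname{conv}M$, and subtract a multiple of $e$ from the separating vector. This gives $y$ with
$$\langle\theta^0,y\rangle>0,\qquad \langle\theta,y\rangle<0\quad\text{for all }\theta\in M.$$
By (ii), $M$ is not stable. □

**Remark 4.1** Corollary 4.1 removes the assumptions of finite dimension and strict differentiability from [1, Theorem 4.1]. Its first assertion needs no constraint qualification. Its strict assertion uses (EB), which we do not claim to be weaker than (ZSCQ). The case of (ZSCQ) treated in [1] is covered by Remark 3.1.

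The Clarke, limiting and directional limiting multipliers are unchanged by flat perturbations, so Theorem 4.2 compares $\Lambda(S)$ with all of them. It does not exclude smaller sets that depend on second-order information, such as the index sets in [10]. Also, minimality refers to the rule tested along all $S$-sequences.

We next compute $\Lambda(v)$ for a class of nonregular data. Let $\dim X<\infty$. Suppose that $F-\Phi$ is flat, where $\Phi$ is linear on each of finitely many convex polyhedral cones covering $X$. This includes all sums of continuous piecewise affine maps and $C^1$ maps. Put
$$E_0=\{(x,b):\Phi(x)\le b\},\qquad\pi(x,b)=b.$$

If $Q$ is a finite union of convex polyhedral cones and $\zeta\in Q$, then the contingent cone $T_\zeta Q$ is again such a union, and
$$\zeta+u\in Q\iff u\in T_\zeta Q\qquad\text{for all small }u.\tag{4.5}$$
Call $\zeta\in Q$ *efficient* if no $\zeta'\in Q$ satisfies $\pi\zeta'<\pi\zeta$.

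A *chain* is a finite list $\zeta_0=(v,0),\zeta_1,\dots,\zeta_l$, with $l\ge0$, in which each $\zeta_i$ is an efficient point of $E_i$, where $E_{i+1}=T_{\zeta_i}E_i$. By (4.5), each $E_i$ is the contingent cone to $E_0$ at some point. Only finitely many such cones exist.

**Proposition 4.1** *In this setting, suppose that $\max\Phi\ge0$ on $X$, $\|v\|=1$ and $\Phi(v)\le0$. Then $\Lambda(v)$ is the union, over all chains, of the finitely many polytopes*
$$\{\theta\in\Delta:\langle\theta,b\rangle\ge0\ \text{ for all }b\in\pi E_{l+1}\}.$$

*Proof* Consider points $\zeta_i\in E_i$, not necessarily efficient, and positive scales with $\rho_n^{i+1}=o(\rho_n^i)$. Put $W_n^i=\sum_{j<i}\rho_n^j\zeta_j$. Induction using (4.5) shows that, for any sequence $u_n=o(\rho^{i-1}_n)$,
$$W_n^i+u_n\in E_0\iff u_n\in E_i\qquad\text{for large }n.\tag{4.6}$$
For $i=0$, this holds without restriction on $u_n$.

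*Every residual gives a chain.* Let $\nu$ be a residual along $v$. Put
$$b_n=a_n+(\Phi(z_n)-a_n)^+,\qquad Z_n=(z_n,b_n)\in E_0,$$
where we have replaced $F$ by $\Phi$ using Proposition 2.1(a). Then $Z_n/t_n\to\zeta_0$, and $\zeta_0$ is efficient because $\max\Phi\ge0$.

Fix an inner product on $X\times\mathbb R^N$. We expand $Z_n$ in decreasing scales, passing to subsequences as needed. Let $\rho_n^0\zeta_0$ be the orthogonal projection of $Z_n$ on $\mathbb R\zeta_0$. At stage $i\ge1$, consider the remainder $R_n=Z_n-W_n^i$.

- If $R_n/t_n^2$ has a cluster point, call it $\zeta_i$, put $\rho_n^i=t_n^2$ and $l=i$, and stop.
- Otherwise, let $\zeta_i$ be a cluster point of $R_n/\|R_n\|$, and let $\rho_n^i\zeta_i$ be the projection of $R_n$ on $\mathbb R\zeta_i$.

The vectors chosen before the last stage are nonzero and orthogonal, so the process stops. We obtain
$$Z_n=W_n^i+\rho_n^i(\zeta_i+o(1))\quad(0\le i\le l),\qquad \rho_n^{i+1}=o(\rho_n^i),\qquad\rho_n^l=t_n^2 .$$
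Induction using (4.6) shows that $\zeta_i\in E_i$.

Let $1\le i\le l$ and $\zeta\in E_i$. For large $n$, the point $W_n^i+\rho_n^i\zeta$ lies in $E_0$. Its first component $x_n$ satisfies $\|x_n-z_n\|=O(\rho_n^i)=o(t_n)$, and
$$\Phi(x_n)+\varepsilon_n\|x_n-z_n\|e-a_n\le t_n^2\nu+\rho_n^i\big(\pi\zeta-\pi\zeta_i+o(1)\big).$$
If $i<l$ and $\pi\zeta<\pi\zeta_i$, the right side is eventually negative, contrary to (2.3). So these $\zeta_i$ are efficient.

For $i=l$, (2.3) gives
$$|(\nu+\pi\zeta-\pi\zeta_l)^+|\ge|\nu|\qquad\text{for all }\zeta\in E_l .$$
Hence $\zeta_l$ is efficient too. Take $\zeta=\zeta_l+\tau u$ with $u\in E_{l+1}$, and let $\tau\downarrow0$. This yields $\langle\nu,\pi u\rangle\ge0$. The union in the statement is closed, so it contains $\Lambda(v)$.

*Every chain gives residuals.* Take a chain and a vector $\theta$ in its polytope. Put
$$\rho_n^i=n^{-1-i/(l+1)}\quad(0\le i\le l),\qquad(z_n,b_n)=W_n^{l+1},\qquad a_n=b_n-t_n^2\theta,$$
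where $t_n=\|z_n\|$. Then $z_n$ is a $v$-sequence, $a_n=o(t_n)$ and $t_n^2=o(\rho_n^l)$. By (4.6), $\Phi(z_n)\le b_n$ for large $n$.

We claim that there are $\eta_n\to0^+$ with
$$\max(\Phi(x)-b_n)\ge-\eta_n\|x-z_n\|,\qquad x\in B_n.\tag{4.7}$$
Otherwise, along a subsequence, $(x_n,b_n-cr_ne)\in E_0$ for some fixed $c>0$, where $r_n=\|x_n-z_n\|>0$. Set $\rho_n^{l+1}=0$ and $\zeta_{l+1}=0$. We may assume that each $\rho_n^i/r_n$ converges in $[0,\infty]$. Let $i$ be the first index with a finite limit $\sigma$.

The vector $u_n=(x_n,b_n-cr_ne)-W_n^i$ is $O(r_n)$, and it lies in $E_i$ by (4.6). A cluster point of $u_n/r_n$ lies in $E_i$ and has image $\sigma\pi\zeta_i-ce$ under $\pi$. But $\sigma\zeta_i$ is efficient in $E_i$. For $\sigma>0$, this follows by homogeneity. For $\sigma=0$, it follows from (4.5) and the efficiency of $\zeta_{i-1}$, or from $\max\Phi\ge0$ if $i=0$. This contradiction proves (4.7).

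Now put $s_n=t_n\sqrt{\rho_n^l}$ and $\varepsilon_n=\eta_n+t_n^2/s_n\to0$. If $x\in B_n$ and $\|x-z_n\|\ge s_n$, then (4.7) gives (2.3) with $\nu=\theta$, since $a_n\le b_n$ and $|\theta|\le1$.

If $\|x-z_n\|\le s_n$, put $b=a_n+(\Phi(x)-a_n)^+$. Then $(x,b)\in E_0$, and $(x,b)-(z_n,b_n)=O(s_n)=o(\rho_n^l)$ uniformly in $x$. By (4.6), $\langle\theta,b-b_n\rangle\ge0$ for large $n$. Hence
$$\langle\theta,(\Phi(x)-a_n)^+\rangle\ge|\theta|^2t_n^2,\qquad\text{so}\qquad |(\Phi(x)-a_n)^+|\ge|\theta|t_n^2 .$$
This completes (2.3). At $x=z_n$, we also have $(\Phi(z_n)-a_n)^+\le t_n^2\theta$. Equality follows, which gives (2.2). □

**Example 4.1** Let $X=\mathbb R^2$, $x=(s,r)$, $r^-=(-r)^+$ and $p=m=1$. For a parameter $c$, take
$$f(x)=-2r^+-r^-+cs^2,\qquad g(x)=r^++2r^--s^2 .$$
Then $D=\{-s^2/2\le r\le s^2\}$. On $D$ we have $f\ge(c-2)s^2$, with equality for $r=s^2$. So $\bar x=0$ is a strict minimum of order two exactly when $c>2$. Since $d_D\le g^+$, (EB) holds.

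The critical directions are the multiples of $v=(1,0)$, and the problem is symmetric in $s$. We have $f^{\circ\circ}(\bar x;v)=2c$ and $g^{\circ\circ}(\bar x;v)=-2$. We compare three tests based on these two numbers.

*The condition of [1].* The constraint row of (3.5) reads $-1\le w_2\le2$. The parabolas with $-1<w_2<2$ are feasible for small $t$, so (ZSCQ) holds. Since $f^\circ(\bar x;w)=\max\{-2w_2,w_2\}\ge0$, system (3.5) has no solution whenever $c>0$. Thus the test is passed for every $c>0$.

*Directional limiting multipliers.* For $\theta=(\frac23,\frac13)$, we have $L_\theta=-r^++\frac13(2c-1)s^2$. Along $(t,-t^2)$, its gradient tends to zero and $F=O(t^2)$. So $\theta$ is a directional limiting multiplier. It satisfies (4.1) for every $c>\frac12$.

*The set $\Lambda(v)$.* We may replace $F$ by $\Phi=r^+\xi+r^-(\xi+e)$, where $\xi=(-2,1)$. Take a residual $\nu$ with $z_n=(s_n,r_n)$. For $\tau>0$, put $x_n=(s_n,|r_n|+\tau t_n^2)$. For large $n$, we have $x_n\in B_n$ and $\varepsilon_n\le\frac12$, so
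$$\Phi(x_n)+\varepsilon_n\|x_n-z_n\|e\le\Phi(z_n)+\tau t_n^2(\xi+\varepsilon_ne).$$
By (2.2) and (2.3), $|\nu+\tau\xi|\ge|\nu|$. Letting $\tau\downarrow0$ gives $\langle\nu,\xi\rangle\ge0$. Proposition 2.1(c) gives the converse inclusion, so
$$\Lambda(v)=\{(\lambda,\mu)\in\Delta:\mu\ge2\lambda\}.$$
With this set, (4.1) can be satisfied exactly when $c>2$, which is the true threshold.

**Example 4.2** With the same notation for $x$, consider the unconstrained problem with two objectives
$$f(x)=r^+\xi+r^-\xi'+\|x\|^2e,\qquad\xi=(1,-2),\quad\xi'=(-2,1).$$
Since $\max f=|r|+\|x\|^2$, the origin is an essential minimum of order two. As $\xi+\xi'=-e$, no Lagrangian $L_\theta$ has zero as a Fréchet subgradient there. So Fréchet multipliers cannot replace $\Lambda(v)$ in Theorem 4.1.

For $v=(1,0)$, the set $Y(v)$ contains $e+\tau\xi$ and $e+\tau\xi'$ for all $\tau\ge0$. No single $\theta\in\Delta$ is nonnegative on all these vectors. The multiplier must therefore be allowed to depend on $y$.

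## 5 Sufficient Conditions

Theorem 4.1 tests all sequences, so its strict form is also sufficient. Sufficiency is the easy direction of the following equivalence.

**Theorem 5.1** *The following are equivalent:*

(i) *$\bar x$ is an essential minimum of order two for $F$;*

(ii) *for every $y\in Y(X)$, there is $\theta\in\Lambda(X)$ with $\langle\theta,y\rangle>0$.*

*If $\dim X<\infty$, they are also equivalent to:*

(iii) *for every $v\ne0$ and $y\in Y(v)$, there is $\theta\in\Lambda(v)$ with $\langle\theta,y\rangle>0$.*

*These conditions imply that $\bar x$ is a strict local Pareto minimum of order two. The converse holds under (EB) along $X$. When the conditions hold, we have, with $\inf\emptyset=+\infty$,*
$$\liminf_{x\to0}\frac{\max F(x)}{\|x\|^2}=\inf_{y\in Y(X)}\ \max_{\theta\in\Lambda(X)}\langle\theta,y\rangle.\tag{5.1}$$

*Proof* By Theorem 4.1(b), (i) implies (ii) and (iii). The same theorem shows that (2.1) and (EB) imply (ii).

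If (i) fails, there are nonzero $x_n\to0$ with $\max F(x_n)<\|x_n\|^2/n$. Then $0\in Y(X)$, so (ii) fails. In finite dimensions, $0\in Y(v)$ for any cluster point $v$ of $x_n/\|x_n\|$, so (iii) fails too.

The left side of (5.1) equals $\beta^*=\inf\{\beta:\beta e\in Y(X)\}$. For $\beta<\beta^*$, (3.4) with $q=\beta e$ shows that the right side is at least $\beta$. For $\beta>\beta^*$, the choice $y=\beta e$ shows that it is at most $\beta$. □

**Remark 5.1** Theorem 5.1 of [1] assumes strict differentiability and
$$\limsup_{t\downarrow0,\,v'\to v}t^{-2}\big(F_j(tv')-t\nabla F_j(\bar x)v\big)<\infty$$
for all $j$ and all nonzero critical contingent directions $v$. If such a direction exists, this forces every $\nabla F_j(\bar x)$ to vanish. Indeed, otherwise one can fix $v'$ arbitrarily near $v$ with $\nabla F_j(\bar x)(v'-v)>0$ and let $t\downarrow0$. Theorem 5.1 above has no such restriction.

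**Example 5.1** In Example 4.1, any sequence along which $g/\|x\|^2$ is bounded above satisfies $r=O(\|x\|^2)$. Hence
$$Y(X)=(c,-1)+\mathbb R_+(-2,1)+\mathbb R^2_+ .$$
The multiplier $(\frac13,\frac23)$ gives $\langle\theta,y\rangle\ge(c-2)/3$ on this set. For $c>2$, Theorem 5.1 therefore confirms the minimum. Since $\frac{c-2}3e\in Y(X)$, the growth constant in (5.1) is exactly $(c-2)/3$.

## 6 Conclusions

We proved second-order necessary conditions for strict local Pareto minima of order two with locally Lipschitz data in Banach spaces. Their Fritz John form needs no constraint qualification, and their strict form characterizes essential minima.

Under the first-order necessary condition, the convex hull of $\Lambda(S)$ is the smallest closed convex multiplier set for which the rule along all $S$-sequences survives flat perturbations. In finite dimensions, this shows that Clarke's multipliers cannot be improved in that sense for regular data. For nonregular data, Example 4.1 shows that even the directional limiting multipliers can be.
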